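# Error Accumulation in In-context Generation: A Sharp Gain Threshold and the Role of Prompt Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer is trained on correct prefixes, but at test time it reads its own predictions. Existing bounds on the resulting error accumulation are exponential once the Lipschitz constant exceeds one, which suggests keeping the generation length logarithmic in the sample size. We determine when this restriction is needed for norm-bounded softmax Transformers with real-valued tokens. The threshold is set by the gain $g$, the product of the value and MLP norms. For $g\le1$, the risk over $N_c$ generated tokens is amplified at most linearly in $N_c$, however large the query and key weights are. We find the exact worst-case order, allowing skip connections and causal masks. The remaining exponential factor is unavoidable, but its exponent is capped by the length of the *prompt*. For every $g>1$, a one-layer model of width three already accumulates errors exponentially. Hence, at teacher-forced risk $N^{-1/2}$ and with short prompts, the safe generation length drops from $\exp(N^{\Omega(1)})$ to $O(\log N)$ as the gain crosses one.

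## 1 Introduction

Generalisation theory for in-context learning (ICL) mostly controls the teacher-forced risk $\mathcal L$, in which each token is predicted from the correct prefix. A user sees the risk $\mathcal L^{EA}$ with error accumulation, in which the prefix was generated by the model.

Wang et al. (2026) compare these risks for multi-layer, multi-head softmax Transformers with bounded weights. Their Theorem 5 loses a factor of roughly $N_c^{L^*_{\mathcal T}}$, where $N_c$ is the generation length and the Lipschitz constant $L^*_{\mathcal T}$ grows polynomially with the context length. They conclude that $N_c$ should be at most logarithmic in the sample size $N$.

We ask **which weight bounds make this restriction necessary**. The answer depends on a number that enters their analysis as a bound on the size of the output:
$$g=(B_{W_1}B_{W_2}B_VB_ON_a)^L. \tag{1}$$
Here the $B$'s bound the MLP, value and output matrices, $N_a$ is the number of heads and $L$ is the depth. We call $g$ the *gain*. It omits the query and key matrices, so a model of small gain can have an arbitrarily large Lipschitz constant. Our contributions are as follows.

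**Variance Dissipation:** Attention can expand errors only while the tokens in its context are spread out. Theorem 1 shows that a model with $g\le1$ uses up this spread within $O(N_p)$ steps, where $N_p$ is the prompt length, and never regains it.

**Sharp Accumulation Bounds:** Theorems 2–4 show that: 1) for $g\le1$ and fixed $N_p$, the worst ratio $\mathcal L^{EA}/\mathcal L$ has order $1$, $\log^2N_c$ or $N_c^{2g-1}$, according as $g$ is below, at or above $1/2$, and a causal mask replaces $g$ by $g^{1/L}$; 2) sharp attention costs a further factor of at most $e^{O(\min\{N_p,N_c\})}$, and this exponent has the right order; 3) every $g>1$ permits the ratio $e^{\Theta(N_c)}$, even for a three-token prompt.

Table 1: Bounds for gain at most one, large query–key norm and fixed prompt length.

| | Models | Controlling quantity | Growth in $N_c$ |
|---|---|---|---|
| Wang et al. (2026) | Softmax Transformers | Lipschitz constant | At least exponential |
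| Zhang et al. (2026) | Lipschitz maps | Lipschitz constants | Exponential |
| Li et al. (2026) | Smooth predictors | Worst-case Jacobian norms | Exponential |
| This paper | Softmax Transformers | Gain | At most linear, with exact order |

## 2 Related Work

One line of work bounds compounding errors by iterating a one-step estimate (Ross & Bagnell, 2010; Venkatraman et al., 2015). Besides Wang et al. (2026), two such results are closest to ours. Zhang et al. (2026) find the exact amplification factor for chains of abstract Lipschitz maps, with bounded, linear and exponential regimes. Li et al. (2026) bound the inference loss by sums of products of Jacobian norms, and prove stability for particular trained one-layer models whose Jacobians are contractions. Such criteria do not cover our class, because attention can be strongly expansive (Kim et al., 2021; Castin et al., 2024). Li et al. (2023) assume value and MLP norms at most one and show that one of $n$ demonstrations has influence $O(1/n)$. That estimate does not control the last token, through which generation feeds back.

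A second line studies long generations as dynamical systems. Blumer et al. (2026) show that, for sampled discrete tokens, the context follows an ODE in logarithmic time and converges at high temperature. Jones (2026) observes chaos when pretrained models are fed their expected next-token embedding, and expresses the loop's derivative through a covariance. Our dissipation result is an analogue, along the generation axis, of rank collapse along depth (Dong et al., 2021).

Several tools below are classical. The threshold $1/2$ for linear feedback through a running mean is that of Hardy's inequality, and also appears in the elephant random walk (Schütz & Trimper, 2004). Comparing a trajectory with its own time shift is standard for contraction semigroups (Brezis, 1973). The exponential example uses interval covering as in Li & Yorke (1975).

## 3 Problem Setup

Tokens are row vectors in the Euclidean unit ball $\mathbb B\subset\mathbb R^D$, and $\|\cdot\|$ is the operator norm. For $x=x_{1:n}=(x_1,\dots,x_n)$, write $\bar x$ for the mean and
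$$\|x\|_p^p=\frac1n\sum_j|x_j|^p,\qquad \sigma(x)^2=\frac1n\sum_j|x_j-\bar x|^2,\qquad M(x;q)=\frac{\sum_jx_je^{\langle q,x_j\rangle}}{\sum_je^{\langle q,x_j\rangle}}.$$

### 3.1 Transformers Architecture

Fix a depth $L$, a sharpness bound $\Gamma\ge0$ and a skip bound $\bar\alpha\in[0,1)$.

**Definition 1.** *(Layer) A layer maps $h_{1:n}$ to*
$$h_i'=\phi\Big(\alpha h_i+(1-\alpha)\sum_mM(h;h_iA_m)V_m\Big).$$
*Here $0\le\alpha\le\bar\alpha$, $\|A_m\|\le\Gamma$, $\sum_m\|V_m\|\le1$, and $\phi$ is 1-Lipschitz with $\phi(0)=0$. Under a causal mask, row $i$ uses $M(h_{1:i};\cdot)$.*

**Definition 2.** *(Transformer of gain $g$) Apply at most $L$ layers, all unmasked or all causal. Multiply the last row by $g$ and project it onto $\mathbb B$. The result is $\mathcal T(x_{1:n})$.*

Width and number of heads are unrestricted. Layers keep all rows in $\mathbb B$, so the projection matters only for $g>1$. It is inactive in all our examples.

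Dividing each layer by its norm bound puts familiar models in this form. The model of Wang et al. (2026) is the unmasked case with $\alpha=0$, a ReLU MLP as $\phi$, and $g$ as in (1). A residual network whose value maps, MLPs and readout have norm bounds $s>0$, $s'$ and $s''$ has $\alpha=1/(1+s)$ and $g=s''((1+s)(1+s'))^L$.

### 3.2 Teacher Forcing and Generation

Let $c_1,\dots,c_H\in\mathbb B$ have any joint law, where $H=N_p+N_c$ and $N_p\ge3$. The first $N_p$ tokens are the prompt. The generated sequence is $z_{1:N_p}=c_{1:N_p}$, $z_{n+1}=\mathcal T(z_{1:n})$. Define
$$\mathcal L_j=\mathbb E|c_{N_p+j}-\mathcal T(c_{1:N_p+j-1})|^2,\qquad \mathcal L=\frac1{N_c}\sum_{j=1}^{N_c}\mathcal L_j,\qquad \mathcal L^{EA}=\frac1{N_c}\sum_{j=1}^{N_c}\mathbb E|c_{N_p+j}-z_{N_p+j}|^2 .$$

**Definition 3.** *(Amplification) For a given type of mask, $\mathrm{Amp}$ is the supremum of $\mathcal L^{EA}/\mathcal L$ over all Transformers of gain $g$ and all laws with $\mathcal L>0$.*

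## 4 Theoretical Analysis

Unless stated otherwise, constants depend only on $\Gamma$, $L$ and $\bar\alpha$.

### 4.1 Dissipation of Context Variance

The first result describes the mechanism (see Appendix E for the proof).

**Theorem 1.** *Let $g\le1$. Every generated sequence satisfies $\sum_{n>N_p}\sigma(z_{1:n})^2/n\le C$. Moreover, for each $\theta>0$ there is $K=K(\theta,\Gamma,L,\bar\alpha)$ such that $\sigma(z_{1:n})\le\theta$ for all $n\ge KN_p$.*

**Remark 1.** The first statement alone would allow a burst of variance on a late interval $[n,2n]$, during which errors could grow by $e^{\Omega(n)}$. The second statement excludes this.

### 4.2 Error Accumulation up to Unit Gain

The next bound replaces the weights in Theorem 5 of Wang et al. (2026) by harmonic ones (see Appendix F).

**Theorem 2.** *There are constants $C,\eta_0>0$ such that every Transformer of gain $g\le1+\eta_0$ satisfies*
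$$\mathcal L^{EA}\le e^{CN_p}\,N_c^{\,C(g-1)_+}\left[\Big(\sum_{j=1}^{N_c}\frac{\sqrt{\mathcal L_j}}j\Big)^2+\sum_{j=1}^{N_c}\frac{\mathcal L_j}j\right].$$

No smallness of the errors is assumed. To state the exact rates, let $\gamma=g$ for unmasked models and $\gamma=g^{1/L}$ for causal models, and put
$$\Phi_\gamma(t)=\begin{cases}1,&\gamma<1/2,\\(1+\log t)^2,&\gamma=1/2,\\t^{2\gamma-1},&\gamma>1/2.\end{cases}$$

**Theorem 3.** *Let $0<g\le1$. Then*
$$\Phi_\gamma(N_c)/C'\;\le\;\mathrm{Amp}\;\le\;e^{C\min\{N_p,N_c\}}\,\Phi_\gamma(N_c),$$
*where $C$ may also depend on $g$, and $C'$ on $g$ and $N_p$. If $g\Gamma\ge40$, then also $\mathrm{Amp}\ge4^{\min\{N_p,N_c\}-1}$.*

**Remark 2.** The proof is in Appendix G. The rate $\Phi_\gamma$ is attained by uniform attention, so sharp attention never worsens the order in $N_c$. It causes only an unstable transient, whose duration can be proportional to the prompt length.

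### 4.3 Error Accumulation above Unit Gain

The value one is the exact threshold for a polynomial bound that holds at every sharpness (see Appendix H).

**Theorem 4.** *Let $g>1$, $w=\min\{g-1,1\}/10$ and $\Gamma\ge10w^{-4}\log(6/w)$. There is a one-layer, one-head ReLU Transformer of width three and gain $g$, without skip connections, with the following property. For all $N_p\ge3$, $k\ge0$ and $N_c\ge2k+2$, some deterministic target satisfies*
$$\sum_j\mathcal L_j\le4^{-k},\qquad |c_{N_p+j}-z_{N_p+j}|\ge w/2\quad\text{for }2k+2\le j\le N_c .$$
*Moreover, $w^22^{N_c-5}\le\mathrm{Amp}\le e^{CN_c}$, where $C$ may also depend on $g$.*

**Remark 3.** This model has the architecture of Wang et al. (2026). Bounded weights alone therefore cannot give a bound polynomial in $N_c$. In particular, their exponent $L^*_{\mathcal T}$ cannot be treated as independent of $N_c$.

Table 2: Order of $\mathrm{Amp}$ for fixed $N_p$.

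| Gain | Sharpness | Order |
|---|---|---|
| $\gamma<1/2$ | Any | $1$ |
| $\gamma=1/2$ | Any | $\log^2N_c$ |
| $1/2<\gamma\le1$ | Any | $N_c^{2\gamma-1}$ |
| $1<g\le1+\eta_0(\Gamma,L,\bar\alpha)$ | Any | $N_c^{1+\Theta(g-1)}$ |
| Any $g>1$ | As in Theorem 4 | $e^{\Theta(N_c)}$ |

### 4.4 Generalisation Horizon

**Corollary 1.** *Consider models and laws with $\max_j\mathcal L_j\le N^{-1/2}$, for large $N$.*

*a) If $g\le1$, $N_p\le(\log N)/C$ and $N_c\le\exp(N^{1/8})$, then always $\mathcal L^{EA}\le8N^{-1/8}$.*

*b) If $g\le1$, $g\Gamma\ge40$ and $N_p=N_c=\lceil\log_2N\rceil$, then $\mathcal L^{EA}\ge g^2/400$ is possible.*

*c) Under the conditions of Theorem 4, $\mathcal L^{EA}\ge w^2/8$ is possible for every $N_p\ge3$ and $N_c\ge2\log_2N$.*

**Remark 4.** Above unit gain, a worst-case guarantee does require logarithmic generation length. Up to unit gain, that requirement can be placed on the prompt instead.

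## 5 Conclusion

For norm-bounded softmax Transformers, the gain decides whether sharp attention can amplify errors exponentially for an unlimited time. Stability comes at a price: by Theorem 1, the contexts generated at gain at most one become concentrated.

The analysis assumes deterministic generation and omits layer normalisation, biases and positional encodings. The constants can be very large in $\Gamma$ and $L$. The lower bounds are worst-case, and we do not claim that training finds these examples. For a fixed large $\Gamma$, Theorems 2 and 4 bracket the gain at which exponential growth begins, but its exact value remains open.

# Appendix

## A Notations

**Blocks.** A *block* $F$ is a composition of at most $L$ unmasked layers that returns its last row. Its skip weight $a\le\bar\alpha$ is the product of the layers' $\alpha$'s. An unmasked model has $B=1$ block. In a causal model, each layer acts on each prefix as a one-layer block, so $B=L$. In both cases, with $x^0=x$,
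$$x_n^b=F_b(x^{b-1}_{1:n})\quad(1\le b<B),\qquad \mathcal T(x_{1:n})=\mathrm{Proj}_{\mathbb B}\big(gF_B(x^{B-1}_{1:n})\big),\qquad\gamma=g^{1/B}.$$
Shallower causal models are covered by the same proofs with smaller $B$, which only decreases $\gamma$ when $g\le1$. Let $a_b$ be the skip weight of $F_b$, and put $a'=(1+\bar\alpha)/2$ and $\beta_*=(1-\bar\alpha)/2$.

**Arrays.** An *array* is any family $x_n^b\in\mathbb B$ with $n\ge1$ and $0\le b<B$. We always set $x_n^B:=x^0_{n+1}$. Its variance and residual are
$$\sigma_n^2=\sum_{b<B}\sigma(x^b_{1:n})^2,\qquad r_n=\sum_{b=1}^B|x_n^b-F_b(x^{b-1}_{1:n})| .$$
The sequence $n\sigma_n^2$ is nondecreasing, and $\sigma_{n+1}^2\le\sigma_n^2+C/n$. For two arrays $x,y$, put
$$d_n^b=|x_n^b-y_n^b|,\quad\rho_n=\max_{b<B}\|x^b_{1:n}-y^b_{1:n}\|_2,\quad Q_n=\sum_{j\le n}\sum_{b<B}(d_j^b)^2,\quad\tau_n=\sigma_n(x)+\sigma_n(y).$$

**Errors.** All upper bounds are proved for a fixed realisation of the target. We extend $c$ and $z$ beyond $H$ by following $\mathcal T$, and view both, together with their hidden rows, as arrays. For $n\ge N_p$, let $e_n=|c_{n+1}-\mathcal T(c_{1:n})|$, and let $E=\sum_ne_n^2$.

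## B Proof Sketch

**Step 1: Bounding expansion by variance.** A block is nonexpansive up to a term proportional to the variance of its context (Lemma 2).

**Step 2: Bounding total variance.** An exponential moment of the token norms decreases at a rate proportional to that variance (Lemmas 3 and 5).

**Step 3: Excluding late bursts.** Repeating every token twice shifts a sequence in logarithmic time. Once its variance is small, a sequence stays close to this shifted copy. Its exponential moment then changes slowly, so Step 2 keeps the variance small (Lemma 6).

**Step 4: Summing errors.** After the transient, errors propagate essentially through running means (Lemmas 4 and 7).

## C Estimates for One Block

In Lemmas 1 and 2, let $x,y\in\mathbb B^n$, $\delta=x-y$, $\tau=\sigma(x)+\sigma(y)\le2$ and $p\in\{1,2\}$.

**Lemma 1.** *For $|q|,|q'|\le\Gamma$,*
$$|M(x;q)-M(y;q')|\le\|\delta\|_p+C\tau^p\|\delta\|_2+C\tau^2|q-q'| .$$

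*Proof.* With $v_j=x_j-\bar x$, we have $M(x;q)=\bar x+Y/Z$, where
$$Y=\frac1n\sum_jv_j\big(e^{\langle q,v_j\rangle}-1\big),\qquad Z=\frac1n\sum_j\big(e^{\langle q,v_j\rangle}-\langle q,v_j\rangle\big)\ge1 .$$
For $|v|\le2$ and $|q|\le\Gamma$, each summand has $v$-derivative of norm at most $C|v|$ and $q$-derivative of norm at most $C|v|^2$. By Cauchy–Schwarz, passing from $(x,q)$ to $(y,q')$ changes $Y$ and $Z$ by at most $C\tau\sigma(\delta)+C\tau^2|q-q'|$. Since $|Y|\le C$,
$$|M(x;q)-M(y;q')|\le|\bar\delta|+C\tau\sigma(\delta)+C\tau^2|q-q'| .$$
This gives the case $p=1$. For $p=2$, the identity $|\bar\delta|^2+\sigma(\delta)^2=\|\delta\|_2^2$ gives $|\bar\delta|+C\tau\sigma(\delta)\le\sqrt{1+C^2\tau^2}\,\|\delta\|_2$. ∎

**Lemma 2.** *A block with skip weight $a$ satisfies*
$$|F(x)-F(y)|\le a|\delta_n|+(1-a)\|\delta\|_p+C\tau^p(\|\delta\|_2+|\delta_n|).$$
*Moreover, for $n\ge2$,*
$$|F(x_{1:n})-F(x_{1:n-1})|\le\big(a+C\sigma(x_{1:n})^2+C\sigma(x_{1:n-1})^2\big)|x_n-x_{n-1}|+Cn^{-1/2}.\tag{2}$$

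*Proof.* By Lemma 1, the difference $\delta'$ after one layer satisfies
$$|\delta_i'|\le\alpha|\delta_i|+(1-\alpha)\|\delta\|_p+C\tau^p(\|\delta\|_2+|\delta_i|).$$
Hence $\|\delta'\|_p\le\|\delta\|_p+C\tau^p\|\delta\|_2$ and $\|\delta'\|_2+|\delta'_n|\le C(\|\delta\|_2+|\delta_n|)$. Lemma 1 with equal contexts also gives $|h_i'-h_j'|\le C|h_i-h_j|$, so $\sigma(h')\le C\sigma(h)$. The first claim follows by induction over the layers.

For (2), note that $F$ depends only on the empirical distribution of the tokens and on the last token. Repeat each token of $x_{1:n}$ exactly $n-1$ times, and each token of $x_{1:n-1}$ exactly $n$ times. The two lists can be aligned to agree outside a fraction $1/n$ of the positions and to end in $x_n$ and $x_{n-1}$. Apply the first claim with $p=2$ and $\|\delta\|_2\le2/\sqrt n$. ∎

For the arrays $c$ and $z$, Lemma 2 gives $d_n^b\le C\max_{j\le n}d_j^{b-1}$ for $n\ge N_p$, with $e_n$ added when $b=B$. The arrays agree up to position $N_p$, so
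$$Q_n\le e^{C(n-N_p)}\max_{j<n}e_j^2\qquad(n>N_p).\tag{3}$$
Here $C$ depends on $g$ only through an upper bound. In particular, $\mathrm{Amp}\le e^{CN_c}$ for every gain.

**Lemma 3.** *There is $\lambda=\lambda(\Gamma)\ge1$ such that, with $\psi(v)=e^{\lambda|v|^2}-1$ and $U(x)=\frac1n\sum_j\psi(x_j)$, every block satisfies*
$$\psi(F(x))\le a\psi(x_n)+(1-a)U(x)-(1-\bar\alpha)\sigma(x)^2 .$$

*Proof.* Let $\pi_j$ be the softmax weights in $M=M(x;q)$, where $|q|\le\Gamma$. Jensen's inequality gives the Gibbs variational bound
$$\log(1+U(x))\ge\lambda\sum_j\pi_j|x_j|^2-\sum_j\pi_j\log(n\pi_j).$$
Since $\pi_j\ge e^{-2\Gamma}/n$, the first sum is at least $|M|^2+e^{-2\Gamma}\sigma(x)^2$. The second sum equals $\langle q,M-\bar x\rangle-\log Z$. By Lemma 1 with $y=x$ and $q'=0$, it is at most $C_1\sigma(x)^2$. Choose $\lambda=(C_1+1)e^{2\Gamma}$. Then $1+U(x)\ge(1+\psi(M))e^{\sigma(x)^2}$, and so
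$$\psi(M)\le U(x)-\sigma(x)^2 .$$

A layer satisfies $|h_i'|\le\alpha|h_i|+(1-\alpha)\max_m|M(h;h_iA_m)|$, and $\psi$ is a convex increasing function of the norm. Therefore
$$\psi(h_i')\le\alpha\psi(h_i)+(1-\alpha)\big(U(h)-\sigma(h)^2\big).$$
This proves the claim for one layer. Averaging over $i$ shows that the output of every layer has $U$ at most $U(x)-(1-\bar\alpha)\sigma(x)^2$. Substituting this bound in the last display proves the claim by induction. ∎

## D Comparison of Two Arrays

**Lemma 4.** *There is a constant $k_*$ with the following property. Let $k_*\le k\le m$. Suppose that two arrays satisfy, for $k\le n\le m$ and $1\le b\le B$,*
$$d_n^b\le a_bd_n^{b-1}+(1-a_b)\rho_n+\beta_n(\rho_n+d_n^{b-1})+\xi_n,\qquad0\le\beta_n\le\beta_*,\quad\xi_n\ge0.\tag{4}$$
*Then, with all sums over $k\le n\le m$,*
$$\rho_m\le CA\exp\Big(C\sum\frac{\beta_n}n\Big),\qquad A=\rho_k+\sum\frac{\xi_n}n+\Big(\sum\frac{\xi_n^2}n\Big)^{1/2}.$$

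*Proof.* Put $v_n^b=(d_n^b-\rho_n)_+$, $v_n=\max_{b<B}v_n^b$ and $f_n=(\beta_n+1/n)\rho_n+\xi_n$. Rearranging (4) gives $v_n^b\le a'v_n^{b-1}+2f_n$. Since $\rho_{n+1}\ge(1-1/n)\rho_n$, we obtain
$$v^0_{n+1}\le a'v_n^0+Cf_n,\qquad v_n\le v_n^0+Cf_n,\qquad v_k^0\le\sqrt k\,\rho_k .$$
Summing this geometric recursion gives, for $p\in\{1,2\}$ and $k\le l\le m$,
$$\sum_{n=k}^l\frac{(v_n)^p}n\le C\Big(\rho_k^p+\sum_{n=k}^l\frac{f_n^p}n\Big).\tag{5}$$

The index $b$ that attains the maximum in $\rho_n$ shows that $n\rho_n^2\le(n-1)\rho_{n-1}^2+(\rho_n+v_n)^2$. Equivalently,
$$\rho_n^2-\rho_{n-1}^2\le\frac{2\rho_nv_n+(v_n)^2}{n-1}.$$
Let $R_l=\max_{k\le n\le l}\rho_n$ and $G_l=\sum_{n=k}^l(\beta_n+1/n)R_n/n$. Summing the last display and using (5),
$$R_l^2\le C\big(A^2+R_lA+R_lG_l\big),\qquad\text{hence}\qquad R_l\le C(A+G_l).$$
The last term of $G_l$ is at most $2R_l/k_*$, so it can be absorbed on the left when $k_*$ is large. The discrete Grönwall inequality and $\sum n^{-2}<\infty$ finish the proof. ∎

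By Lemma 2 with $p=2$, any two arrays satisfy the main inequality in (4) with $\beta_n=C\tau_n^2$ and $\xi_n=r_n(x)+r_n(y)$.

## E Variance Dissipation (Proof of Theorem 1)

For an array $x$, put $U_n=\sum_{b=1}^B(1-a_b)U(x^{b-1}_{1:n})$, so that $0\le U_n\le C$.

**Lemma 5.** *For every array and $1\le k\le n$,*
$$\sum_{k<j\le n}\frac{\sigma_j^2}j\le C\Big(|U_n-U_k|+\frac1k+\sum_{k<j\le n}\frac{r_j}j\Big).$$

*Proof.* The function $\psi$ is Lipschitz on $\mathbb B$, so Lemma 3 gives
$$\psi(x_j^b)-\psi(x_j^{b-1})+(1-a_b)\big[\psi(x_j^{b-1})-U(x^{b-1}_{1:j})\big]\le-(1-\bar\alpha)\sigma(x^{b-1}_{1:j})^2+Cr_j .$$
The bracket equals $(j-1)\big[U(x^{b-1}_{1:j})-U(x^{b-1}_{1:j-1})\big]$. Summing over $b$,
$$\psi(x^0_{j+1})-\psi(x_j^0)+(j-1)(U_j-U_{j-1})\le-(1-\bar\alpha)\sigma_j^2+Cr_j .$$
Divide by $j-1$ and sum over $j$. Summation by parts bounds the contribution of the first two terms by $C/k$ in absolute value. ∎

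**Lemma 6.** *For each $\theta>0$, the following holds whenever $K$ is large enough and $\eta$ is small enough. If $n\ge K$ and an array satisfies $\sum_{n/K\le j\le n}r_j/j\le\eta$, then $\sigma_n\le\theta$.*

*Proof.* We may assume that $\theta$ is below a small constant. Put $\varepsilon=1/\log K+\eta\le1$. The constants $C$ below do not depend on $\theta$, $K$ or $\eta$.

*A time of small variance.* Lemma 5 gives
$$\sum_{n/K\le j\le n}\sigma_j^2/j\le C.\tag{6}$$
Hence some even integer $2k\in[n/\sqrt K,n]$ has $\sigma_{2k}^2\le C/\log K$. For large $K$ we have $k\ge\max\{n/K,k_*\}$ and $k^{-1/2}\le C\varepsilon$. Monotonicity of $j\sigma_j^2$ gives $\sigma_j^2\le C\varepsilon<\theta^2$ on $[k,2k]$.

Suppose that $\sigma_n>\theta$. Take the first time after $2k$ at which $\sigma_j>\theta$, and let $2m$ be the largest even integer strictly before it. Then $k\le m$, $2m<n$, and
$$\sigma_j\le\theta\quad(k\le j\le2m),\qquad\sigma_{2m}^2\ge\theta^2-C\varepsilon.\tag{7}$$

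*Consecutive tokens are close.* Let $\Delta_i=|x^0_{i+1}-x_i^0|$. For $k<i\le m$, apply (2) to the blocks in turn. By (7), its coefficient is at most $a'$, so
$$\Delta_i\le a'\Delta_{i-1}+C(i^{-1/2}+r_i+r_{i-1}).$$
Since $\Delta_k\le2$, it follows that $\sum_{i=k}^m\Delta_i/i\le C\varepsilon$.

*The doubled array.* Define $y_j^b=x^b_i$ for $b<B$, where $i=\lceil j/2\rceil$. We have $F_b(y^{b-1}_{1:2i})=F_b(x^{b-1}_{1:i})$. By (2), deleting the repeated last token changes this value by at most $Ci^{-1/2}$. Also, $y_j^B$ is either $x_i^0$ or $x_{i+1}^0$. Therefore
$$r_j(y)\le r_i+\Delta_i+Ci^{-1/2},\qquad\sigma_j(y)^2\le2\sigma_i^2 .$$

Apply Lemma 4 to $x$ and $y$ on $[2k,2m]$. By (7) and (6), $\beta_j=C\tau_j^2\le\beta_*$ and $\sum\beta_j/j\le C$. The residuals $\xi_j$ are bounded and satisfy $\sum\xi_j/j\le C\varepsilon$. Comparing both arrays with the means of the sequences $x^b_{1:2k}$ gives $\rho_{2k}\le(1+\sqrt2)\sigma_{2k}$. We conclude that $\rho_{2m}\le C\sqrt\varepsilon$.

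*Contradiction.* The sequences $y^b_{1:2m}$ and $x^b_{1:m}$ have the same empirical distribution. Hence
$$|U_{2m}-U_m|\le C\sqrt\varepsilon,\qquad\sigma_{2m}\le\sigma_m+C\sqrt\varepsilon .$$
On $(m,2m]$ we have $\sigma_j^2\ge\sigma_m^2/2$, so Lemma 5 gives $\sigma_m^2\le C\sqrt\varepsilon$. Thus $\sigma_{2m}\le C\varepsilon^{1/4}$, which contradicts (7) for small $\varepsilon$. ∎

A model of gain $g<1$ is also a model of gain one, because $g$ can be absorbed into the last $\phi$. At gain one, the generated array has $r_n=0$ for $n\ge N_p$. Lemmas 5 and 6 now give Theorem 1. ∎

## F Harmonic Error Weights (Proof of Theorem 2)

As just noted, we may assume $1\le g\le2$. Put $J=\sum e_n/n$ and $J_2=\sum e_n^2/n$. The projection is nonexpansive and fixes $\mathbb B$, so for $n\ge N_p$,
$$r_n(c)\le e_n+g-1,\qquad r_n(z)\le g-1 .$$
By Lemma 2, the arrays $c$ and $z$ satisfy the main inequality in (4) with $\beta_n=C\tau_n^2+g-1$ and $\xi_n=e_n$.

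Choose $\theta$ with $C(2\theta)^2\le\beta_*/2$. Take an integer $K\ge k_*$ and $\eta\le1$ from Lemma 6. Then choose $\eta_0\le\beta_*/2$ with $\eta_0(1+\log K)\le\eta/2$, and put $k=KN_p$. We claim that
$$\rho_H^2\le e^{CN_p}H^{C(g-1)}(J^2+J_2).\tag{8}$$

If $J>\eta/2$, this follows from $\rho_H\le2$. For $n\le k$, (3) gives $\rho_n^2\le Q_n/n\le e^{CN_p}J_2$, which settles the case $H\le k$.

In the remaining case, Lemma 6 applies to both arrays at every $n\ge k$, so $\beta_n\le\beta_*$. Lemma 5 gives
$$\sum_{n=k}^H\beta_n/n\le C+C(g-1)\log H .$$
Lemma 4 and the bound on $\rho_k$ now prove (8).

The average squared generation error is at most $(H/N_c)\rho_H^2$, and $H\le2N_pN_c$. Finally, $\mathbb EJ_2\le\sum_j\mathcal L_j/j$, while Minkowski's inequality gives $\mathbb EJ^2\le(\sum_j\sqrt{\mathcal L_j}/j)^2$. ∎

## G Exact Rates (Proof of Theorem 3)

Constants may now depend on $g$. By (3), the upper bound reduces to $\mathrm{Amp}\le e^{CN_p}\Phi_\gamma(N_c)$. For $g=1$, this follows from Theorem 2 and Cauchy–Schwarz. In G.1 and G.2, let $g<1$.

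### G.1 A Hardy-type recursion

Put $\zeta=0$ if $\gamma\le1/2$. Otherwise, fix $\zeta$ with $\max\{0,3\gamma-2\}<\zeta<2\gamma-1$. In all cases,
$$\sum_{i\ge0}2^{-i(1-\gamma+\zeta)}\Phi_\gamma(2^{i+1})<\infty.\tag{9}$$

**Lemma 7.** *Let $t_n^b\ge0$ with $t_n^B=t^0_{n+1}$. Put $S_n^b=\sum_{j\le n}t_j^b$, $S_n=\sum_{b<B}S_n^b$ and $P_n=\sum_{j\le n}\sum_{b<B}(t_j^b)^2$. Let $k\ge2$, and suppose that for $n\ge k$ and $1\le b\le B$,*
$$t_n^b\le\gamma\big(a_bt_n^{b-1}+(1-a_b)S_n^{b-1}/n\big)+f_n,\qquad f_n\ge0 .$$
*Then, for $n\ge k$,*
$$S_n\le Cn^\gamma\Big(k^{-\gamma}S_k+\sum_{j=k}^nj^{-\gamma}f_j\Big),\tag{10}$$
$$P_n\le C\Phi_\gamma(n/k)(P_k+W),\qquad W=\sum_{j=k}^n(k/j)^\zeta f_j^2.\tag{11}$$

*Proof.* Let $Z_n=t^0_{n+1}+\sum_{b=1}^B(1-\gamma a_b)S_n^{b-1}$. Then
$$Z_n-Z_{n-1}=\sum_{b=1}^B(t_n^b-\gamma a_bt_n^{b-1})\le\gamma Z_n/n+Bf_n .$$
Since $Z_{k-1}\le S_k$, $Z_n\ge(1-\gamma)S_n$ and $\prod_{i=j}^n(1-\gamma/i)^{-1}\le C(n/j)^\gamma$, we obtain (10).

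Next, apply Minkowski's inequality to the hypothesis over all pairs $(j,b)$ with $k\le j\le n$. The terms $\gamma a_bt_j^{b-1}$ can be absorbed because $\gamma<1$, which gives
$$P_n\le C\Big(P_k+\sum_{j=k}^n(S_j/j)^2+\sum_{j=k}^nf_j^2\Big).$$
The last sum is at most $\Phi_\gamma(n/k)W$. Insert (10) in the middle sum. Since $S_k^2\le BkP_k$, the initial term contributes at most $C\Phi_\gamma(n/k)P_k$. It remains to bound $\sum_{j=k}^nj^{2\gamma-2}Y_j^2$, where $Y_j=\sum_{i=k}^ji^{-\gamma}f_i$. Cauchy–Schwarz gives
$$Y_j^2\le\begin{cases}Ck^{1-2\gamma}W,&\gamma>1/2,\\(1+\log(n/k))W,&\gamma=1/2,\\Cj^{1/2-\gamma}\sum_{i=k}^ji^{1/2-\gamma}f_i^2,&\gamma<1/2.\end{cases}$$
Summing over $j$ yields $C\Phi_\gamma(n/k)W$ in each case. In the last case we use $\sum_{j\ge i}j^{\gamma-3/2}\le Ci^{\gamma-1/2}$. ∎

### G.2 Upper bound

We apply Lemma 7 first to the energies and then to the errors.

Write $F=F_B(c^{B-1}_{1:n})$. Convexity gives $|c_{n+1}|^2\le g|F|^2+e_n^2/(1-g)$, and hence $\psi(c_{n+1})\le g\psi(F)+Ce_n^2$. By Lemma 3, the numbers $t_n^b=\gamma^b\psi(c_n^b)$, for $b<B$, satisfy Lemma 7 with $f_n=Ce_n^2$. The same holds for $z$ with $f_n=0$. Apply (10) from time $k_1=N_p+\lceil E\rceil$. Since $\psi(v)\ge|v|^2$,
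$$\tau_n^2\le C(k_1/n)^{1-\gamma}\qquad(n\ge k_1).\tag{12}$$

Let $k=Kk_1$, with a large constant integer $K\ge2$ chosen below. If $E\le1$, then (3) gives $Q_k\le e^{CN_p}E$. If $E>1$, then $Q_k\le4Bk\le CN_pE$. So it suffices to consider $H>k$ and to prove
$$X:=\max_{k\le n\le H}\frac{Q_n}{\Phi_\gamma(n/k)}\le C(Q_k+E).$$

By Lemma 2 with $p=1$, the numbers $t_n^b=\gamma^bd_n^b$, for $b<B$, satisfy Lemma 7 with
$$f_n=e_n+C\tau_n\big(\rho_n+\max_{b<B}d_n^b\big).$$
Their $P_n$ is comparable to $Q_n$. Over the indices $n\le H$ in $[2^ik,2^{i+1}k)$, the sum of $\rho_n^2+\max_{b<B}(d_n^b)^2$ is at most $2X\Phi_\gamma(2^{i+1})$. Thus (9), (11) and (12) give
$$X\le C(Q_k+E)+CK^{\gamma-1}X,$$
with $C$ independent of $K$. Choose $K$ so that the last term can be absorbed. Since $H/k\le N_c$, we obtain $Q_H\le e^{CN_p}\Phi_\gamma(N_c)E$. Taking expectations proves the upper bound.

### G.3 Lower bound in the generation length

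This example works for every $g>0$. Take $D=1$ and $B$ layers with $A=0$, $V=1$, $\alpha=0$ and $\phi=\mathrm{ReLU}$. Use the zero prompt, so that $z=0$. Let $c_{n+1}=\mathcal T(c_{1:n})+e_n$, with $e_n\ge0$ small enough that all tokens stay inside $\mathbb B$.

For $t_n^b=\gamma^bc_n^b$, in the notation of Lemma 7, we have $S_{n+1}-S_n\ge\gamma S_n/(n+1)+e_n$. Therefore
$$S_n\gtrsim n^\gamma\sum_{N_p\le j<n}j^{-\gamma}e_j,$$
where implicit constants may depend on $N_p$. The sequence $S_n/n$ is a fixed linear combination of iterated running means of $c$. Hardy's inequality states that the running mean has norm at most $2$ on $\ell^2$. Hence $\sum_{n\le H}c_n^2\gtrsim\sum_{n\le H}(S_n/n)^2$.

If $\gamma\ne1/2$, a single error at $n=N_p$ gives a ratio $\gtrsim\sum_{j\le N_c}j^{2\gamma-2}\gtrsim\Phi_\gamma(N_c)$. If $\gamma=1/2$, take $e_n=\varepsilon n^{-1/2}$. Then $E\le\varepsilon^2(1+\log N_c)$, while $\sum c_n^2\gtrsim\varepsilon^2(1+\log N_c)^3$.

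### G.4 Lower bound in the prompt length

Take $D=2$ and one layer with $\alpha=0$, $V=I$, $\phi=\mathrm{ReLU}$ and $A=\frac\Gamma2(1,-1)^\top(1,-1)$. Use tokens $\frac12(s+v,s-v)$ with $|v|\le s\le1$. This set is preserved by the model, the ReLU acts as the identity on it, and
$$v_{n+1}=gM(v_{1:n};\Gamma v_n/2).$$

The prompt has $s=1$ throughout. It consists of $\lfloor(N_p-1)/2\rfloor$ pairs $v=\pm1$, followed by one or two tokens with $v=0$. Thus its $v$-coordinates sum to zero, and their squares sum to at least $N_p/2$. Every generated token has $v=0$. The target changes the first predicted $v$ to $\varepsilon\in(0,g/10]$ and then follows the model, so $E=\varepsilon^2/2$.

For $N_p<n\le2N_p$, the target's $v_{1:n}$ has variance at least $1/4$. For $q\ge0$, the derivative $\partial_qM(v_{1:n};q)$ is the variance under the softmax weights, which is at least $e^{-2q}/4$. Inductively the mean is nonnegative, so
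$$M(v_{1:n};q)\ge(1-e^{-2q})/8\ge\min\{q,1\}/10 .$$
When $g\Gamma\ge40$, this gives
$$v_{N_p+j}\ge\min\{2^{j-1}\varepsilon,\;g/10\}\qquad(1\le j\le N_p).\tag{13}$$
The squared error at that position is at least $v_{N_p+j}^2/2$. Taking $j=\min\{N_p,N_c\}$ and $\varepsilon$ small completes the proof of Theorem 3. ∎

## H Exponential Accumulation (Proofs of Theorem 4 and Corollary 1)

### H.1 The model

Put $\mu=1+5w$ and $\Lambda=w^{-1}\log(6/w)$, and use tokens
$$X(s,u)=\tfrac12\big(1,\;w(s+2),\;w^2u\big).$$
Let $A$ be the rank-one matrix with
$$xAy^\top=\Lambda\,\big(4x_3/w^2-2x_2/w+2x_1\big)\big(2y_2/w\big).$$
Then $\|A\|\le10\Lambda/w^3\le\Gamma$, and $X(s,u)AX(s',u')^\top=\Lambda(2u-s-1)(s'+2)$.

Take $\alpha=0$, $V=I$ and $g\phi(x)=\mathrm{ReLU}(xW_1)$, where
$$xW_1=\big(x_1,\;\mu x_2-2w(\mu-1)x_1,\;\mu w(x_2-2wx_1)\big).$$
This is a model of gain $g$, because
$$\|W_1\|\le\mu+2w(\mu-1)+\mu w+2\mu w^2\le1+8w\le g .$$

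On a context of tokens $X(s_j,u_j)$ with $|s_j|\le1+w$, direct substitution shows that the output is $X(s_{n+1},\max\{s_{n+1},0\})$, where
$$s_{n+1}=\mu M\big(s_{1:n};\Lambda(2u_n-s_n-1)\big).$$
Here $|s_{n+1}|\le1.65$, so the second coordinate is positive and the output lies inside $\mathbb B$. If $u_n=\max\{s_n,0\}$, as for every generated token, the query is $\Lambda(|s_n|-1)$.

### H.2 Interval covering

Let $I_+=[1-w,1+w]$ and $I_-=-I_+$. Call $s_{1:n}$ *balanced* if all entries lie in $I_+\cup I_-$ and neither interval contains more than three times as many entries as the other.

For a balanced context and query $\Lambda w$, the entries in $I_-$ have total softmax weight $\pi\le3e^{-2\Lambda w(1-w)}\le w/2$. Hence
$$\mu M(s_{1:n};\Lambda w)\ge\mu(1-w-2\pi)\ge(1+5w)(1-2w)\ge1+w.\tag{14}$$
By symmetry, $\mu M(s_{1:n};-\Lambda w)\le-(1+w)$.

The prompt consists of $\lceil N_p/2\rceil$ tokens $X(-1,0)$, followed by $\lfloor N_p/2\rfloor$ tokens $X(1,u)$, where $|u-1|\le w/2$. The parameter $u$ affects only the first query. By (14) and continuity, for any $t\in I_+$ we can choose $u$ so that the first generated token is $X(t,t)$. The later values $s_n(t)$ depend only on $t$. We will prescribe their signs in consecutive pairs, each $(+,-)$ or $(-,+)$. Every resulting context is balanced.

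Suppose that on a compact interval $I\subset I_+$, the values $s_j(t)$ for $j\le n$ lie in their prescribed intervals, and that $s_n$ maps $I$ onto its prescribed interval. Then the next query takes both values $\pm\Lambda w$ on $I$. By (14), the range of the continuous function $s_{n+1}$ contains $I_+\cup I_-$. So $I$ has two disjoint compact subintervals that $s_{n+1}$ maps exactly onto $I_+$ and onto $I_-$. By induction, every prescription is realised.

### H.3 Completing the proofs

The $2^k$ prescriptions of the first $k$ pairs give disjoint subintervals of $I_+$. One of them has length at most $2w2^{-k}$. Inside it, choose $t$ whose later pairs are all $(+,-)$, and $t'$ whose later pairs are all $(-,+)$, up to time $H$.

Choose $u$ so that the generation starts with $X(t,t)$. Let the target start with $X(t',t')$ and then follow the model. Its only teacher-forced error is at the first token, and has size at most $w|t-t'|\le2^{-k}$. From generated position $2k+2$ onwards, the two sequences have opposite signs, so their tokens differ by at least $w(1-w)\ge w/2$.

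Taking $k=\lfloor(N_c-2)/2\rfloor$ gives $\mathrm{Amp}\ge4^kw^2/4\ge w^22^{N_c-5}$. For $N_c=1$ the ratio is one, and the upper bound is (3). This proves Theorem 4. ∎

For Corollary 1 a), choose the constant in the prompt bound so that the factor $e^{CN_p}$ in Theorem 2 is at most $N^{1/8}$. Then
$$\mathcal L^{EA}\le2N^{1/8}N^{-1/2}(1+\log N_c)^2\le8N^{-1/8}.$$
For b), use (13) with $\varepsilon=N^{-1/4}$. At least half of the generated positions then have squared error at least $g^2/200$. For c), apply Theorem 4 with $k=\lceil(\log_2N)/4\rceil$. At least half of the generated positions then have squared error at least $w^2/4$. ∎
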